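# On the Solution and Complexity of Complementarity Problems Close to a K-Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far a linear complementarity problem (LCP) can depart, in rank, from the class of K-matrices (nonsingular M-matrices) and remain tractable. An LCP with a strictly semimonotone matrix can be solved in strongly polynomial time if the matrix is a given K-matrix plus a matrix of rank two, or a K-matrix bordered by two rows and columns. This covers all strictly semimonotone matrices with at most two positive off-diagonal entries. Increasing three entries of a symmetric K-matrix keeps it strictly semimonotone, but makes the problem PPAD-complete. We also prove that the generalized LCP with a K-matrix is polynomially solvable with one additional variable and NP-complete with two.

**Key words.** Complementarity problems, K-matrices, strongly polynomial algorithms, degree theory, PPAD-completeness.

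## 1. Introduction

The generalized linear complementarity problem (GLCP) asks for a solution of

$$
u=p+Mz+Ny,\qquad v=q+Rz+Sy,\qquad u^Tz=0,\quad u,v,z,y\ge 0,
$$

where $u,z\in\mathbb R^n$, $y\in\mathbb R^m$ and $v\in\mathbb R^l$. Without $y$ and $v$ it becomes a pure linear complementarity problem. We write LCP$(p,A)$ for

$$
u=p+Az,\qquad u,z\ge0,\qquad u^Tz=0, \tag{1}
$$

and refer to [7] for its theory.

Júdice and Vicente [13] asked when a GLCP can be solved as a pure LCP, and whether a tractable matrix $M$ makes it tractable. They proved NP-hardness for positive semi-definite $M$. A recent theorem of Sugishita and Carvalho on bilevel programs [21] implies that this persists for $m=1$. For the pure LCP, Mehta's construction [17] shows that a perturbation of rank two of a triangular matrix is enough for PPAD-hardness. Positive results of this type, such as the algorithm for games of rank one [2], rest on a search in one dimension.

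We study these questions for the other classical tractable family, the K-matrices. They occur in obstacle problems, optimal stopping and network games. In the games of [4], for instance, local complementarities give a K-matrix and a global substitution effect adds a nonnegative matrix of rank one. Chandrasekaran [5] solved the LCP with a K-matrix in at most $n$ pivots. Known extensions rely on a single linear program [15] or on a short pivoting path ([1], [19]).

We show that for K-matrices a search in *two* dimensions can be carried out in strongly polynomial time, and that two is the exact limit unless PPAD problems are polynomially solvable. For a given K-matrix $M$ we obtain the following classification.

| Problem | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|
| Solvability of the GLCP with $m=k$ | polynomial | NP-complete | NP-complete |
| Solvability of LCP$(p,M+E)$, rank $E\le k$ | strongly polynomial | NP-complete | NP-complete |
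| Solving LCP$(p,M+E)$, rank $E\le k$, $E\ge0$ entrywise | strongly polynomial | strongly polynomial | PPAD-complete |

In the last row a solution always exists. The first column follows easily from classical facts, and the other two are our contribution. The algorithm for $k=2$ applies more generally when $M+E$ is an $R_0$-matrix of nonzero degree. It works although the parameter plane may contain $2^n$ regions, and although it is NP-complete to decide whether a second solution exists. For the PPAD-completeness result, $M$ may be symmetric and $E$ needs only three nonzero entries.

Section 2 treats one parameter. Section 3 presents the algorithm for two parameters, and Section 4 contains the hardness results. The last section discusses the hypotheses.

## 2. K-Matrices and the GLCP

All data are rational. Inequalities and absolute values are understood entrywise, $e$ is the vector of ones, and $\|\cdot\|$ is the maximum norm. We put $x^+=\max(x,0)$ and $x^-=(-x)^+$. An algorithm is *strongly polynomial* if its number of arithmetic operations and comparisons is polynomial in the dimensions and all its numbers have polynomial size.

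DEFINITION 1 [7]. A square matrix is a *Z-matrix* if its off-diagonal entries are nonpositive. A Z-matrix with positive principal minors is a *K-matrix*. A symmetric positive definite Z-matrix, that is, a symmetric K-matrix, is a *Stieltjes matrix*.

We use the following facts from [7].

PROPOSITION 1. *If $M$ is a K-matrix, then*

(i) *every principal submatrix of $M$ has a nonnegative inverse;*

(ii) *LCP$(p,M)$ has a unique solution $z(p)$, which is continuous in $p$ and is the least element of $\{z\ge0:\ p+Mz\ge0\}$.*

A convex combination of $z(p)$ and $z(p')$ is feasible for the same combination of $p$ and $p'$. By (ii), each component of $z(\cdot)$ is therefore convex. Also $z(p')+M^{-1}|p-p'|$ is feasible for $p$, so

$$
|z(p)-z(p')|\le M^{-1}|p-p'|. \tag{2}
$$

For $B\subseteq\{1,\dots,n\}$, let $z^B(p)$ equal $-M_{BB}^{-1}p_B$ on $B$ and zero elsewhere, and put $u^B(p)=p+Mz^B(p)$. Both vectors are linear in $p$. If both are nonnegative, then $z(p)=z^B(p)$.

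Let $i\notin B$ and $B'=B\cup\{i\}$. On $B'$ we have $z^{B'}-z^B=-u_i^BM_{B'B'}^{-1}e_i$. Hence

$$
u_i^B(p)\le0\quad\Longrightarrow\quad z^{B'}(p)\ge z^B(p), \tag{3}
$$

and $z_i^{B'}(p)>0$ if $u_i^B(p)<0$.

Chandrasekaran's algorithm starts from $B=\emptyset$ and adds an index with $u_i^B<0$ as long as there is one. By (3), it ends with the support of $z(p)$. It takes at most $n$ pivots and $O(n^3)$ operations.

The next lemma is a direct consequence of convexity. A related linear bound for pivoting paths is proved in [10].

LEMMA 1. *Let $M$ be a K-matrix, let $p,c\in\mathbb R^n$, and let $J$ be $[0,1]$ or $[0,\infty)$. Then $J$ splits into at most $2n+1$ intervals, on each of which $z(p+tc)=z^B(p+tc)$ for a fixed set $B$. The intervals and sets can be computed in $O(n^4)$ operations.*

*Proof.* Each function $t\mapsto z_i(p+tc)$ is continuous, convex and nonnegative, so its zero set is empty or a closed interval. These intervals have at most $2n$ endpoints. Between consecutive endpoints the support is a fixed set $B$, and $z=z^B$ there.

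Suppose that the computation has reached $t_0$. Run Chandrasekaran's algorithm for $t$ immediately to the right of $t_0$. Each test concerns an affine function of $t$, and is decided by its value at $t_0$ and its slope. This gives the support $B$ to the right of $t_0$.

A ratio test gives the largest interval $[t_0,t_1]\subseteq J$, possibly unbounded, on which $z^B,u^B\ge0$. It extends at least to the next endpoint. Thus at most $2n+1$ runs are needed. □

THEOREM 1. *Let $M$ be a K-matrix.*

(i) *If $\operatorname{rank}N\le1$, the GLCP can be solved, or shown to have no solution, in polynomial time.*

(ii) *If $\operatorname{rank}E\le1$, the whole solution set of LCP$(p,M+E)$ can be computed in strongly polynomial time.*

*Proof.* Write $N$ or $E$ as $ca^T$, and apply Lemma 1 to $c$ and to $-c$.

In case (i), for each set $B$ obtained, solve the linear inequalities in $y$

$$
z^B(p+Ny)\ge0,\quad u^B(p+Ny)\ge0,\quad q+Rz^B(p+Ny)+Sy\ge0,\quad y\ge0 .
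$$

In case (ii), the solutions are the vectors $z(p+tc)$ with $t=a^Tz(p+tc)$. On each interval this is a linear equation in $t$. □

## 3. Solution of Problems with Two Parameters

Let $M$ be a K-matrix and let $m=l=2$. Eliminating $u$ and $z$ from the GLCP gives a continuous map of the plane,

$$
v=F(y)=q+Rz(p+Ny)+Sy. \tag{4}
$$

If $F$ has no zero on the boundary of a convex polygon $P$, let $w(F,P)$ be the winding number about the origin of the image of that boundary. If $w(F,P)\ne0$, then $F$ has a zero in $P$.

Subdividing a region and keeping a part of nonzero degree is a classical way to locate a zero; see [6]. For general maps given by an oracle, exponentially many evaluations in the number of digits are necessary, even in the plane [11]. In our setting, Lemma 1 makes the winding number easy to compute. To obtain an exact solution we borrow the idea of Megiddo's parametric search [16]: we run Chandrasekaran's algorithm at the unknown zero and let its tests determine the cuts.

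THEOREM 2. *Let $M$ be a K-matrix and let $P_0$ be a rectangle. Suppose that the map (4) has no zero on the boundary of $P_0$ and that $w(F,P_0)\ne0$. Then a zero of $F$ in $P_0$ can be found in strongly polynomial time, with $O(n^6)$ operations.*

*Proof.* We maintain a convex polygon $P\subseteq P_0$ with nonempty interior and an index set $B$, such that

$$
F\ne0\ \text{ on }\partial P,\qquad w(F,P)\ne0,\qquad z^B(p+Ny)\ge0\ \text{ for all }y\in P. \tag{5}
$$

Initially $P=P_0$ and $B=\emptyset$. At each iteration, consider the affine functions $\ell_i(y)=u_i^B(p+Ny)$ for $i\notin B$.

Suppose first that all of them are nonnegative on $P$. Then $z=z^B$ on $P$, so $F$ is affine there. Its linear part is nonsingular, because a closed curve that lies in a line and avoids the origin has winding number zero. We find the zero by solving a system of order two.

Otherwise choose $i$ such that $\ell_i$ is negative somewhere on $P$. There are two cases.

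(i) If $\ell_i\le0$ throughout $P$, add $i$ to $B$. By (3), condition (5) is preserved.

(ii) If $\ell_i$ takes both signs, the line $\ell_i=0$ divides $P$ into two polygons $P'$ and $P''$. Compute $F$ along their common edge by Lemma 1, and stop if it has a zero there. If it has none, then
$$w(F,P)=w(F,P')+w(F,P'').$$
Replace $P$ by a part with nonzero winding number. Again (5) is preserved.

After a cut, $\ell_i$ no longer takes both signs on $P$. So there are at most $n-|B|$ cuts for each $B$. Since $B$ only grows, there are at most $n(n+1)/2$ cuts in all.

It remains to count operations. The polygon has $O(n^2)$ edges. We store the $O(n^3)$ breakpoints of $F$ on these edges, together with their images. The image of the boundary is a polygonal curve, whose winding number is found in linear time by counting signed crossings of a ray. Thus an iteration costs $O(n^4)$ operations for the new edge and $O(n^3)$ for everything else.

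Every stored point is the intersection of two lines. Each of these is a side of $P_0$, or is given by the vanishing of a component of some $z^B(p+Ny)$ or $u^B(p+Ny)$. By Cramer's rule all numbers have polynomial size. □

To apply this theorem to a pure LCP we need two more standard notions.

DEFINITION 2 [7]. A matrix $A$ is an *$R_0$-matrix* if LCP$(0,A)$ has only the zero solution. Its *degree* is then the Brouwer degree at $0$ of $x\mapsto Ax^+-x^-$ on a ball about the origin. The matrix $A$ is *strictly semimonotone* if every nonzero $z\ge0$ has an index $i$ with $z_i(Az)_i>0$.

A strictly semimonotone matrix is an $R_0$-matrix of degree one, since the segment joining it to $I$ consists of strictly semimonotone matrices. Matrices with positive principal minors, and in particular K-matrices, are strictly semimonotone [7].

THEOREM 3. *Let $M$ be a given K-matrix, and suppose that*

$$
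\text{(a)}\ \ A=M+E\ \text{ with }\operatorname{rank}E\le2,\qquad\text{or}\qquad
\text{(b)}\ \ A=\begin{bmatrix}M&N\\R&S\end{bmatrix}\ \text{ with }S\in\mathbb R^{2\times2}.
$$

*In strongly polynomial time one can decide whether $A$ is an $R_0$-matrix and, if so, compute its degree. If the degree is nonzero, then for every right-hand side a solution of the LCP with matrix $A$ can be found in strongly polynomial time.*

*Proof.* In case (a), factor $E=UV^T$ with $U,V\in\mathbb R^{n\times2}$, and put
$$N=U,\qquad R=-V^T,\qquad S=I,\qquad q=0,\qquad \pi(\xi)=\xi.$$
In case (b), write the right-hand side as $(p,q)$ and put $\pi(\xi)=\xi^+$. For $\xi\in\mathbb R^2$ define

$$
F(\xi)=q+Rz(p+N\pi(\xi))+S\pi(\xi)+\xi-\pi(\xi).
$$

The zeros of $F$ correspond one to one to the solutions of the LCP. The correspondence is $\xi=V^Tz$ in case (a) and $\xi=y-v$ in case (b).

Let $F_0$ be the map obtained for $p=0$ and $q=0$. It is positively homogeneous. Hence $A$ is an $R_0$-matrix if and only if $F_0$ has no zero on the boundary of $Q=[-1,1]^2$. Since $\pi$ is linear on each quadrant, eight applications of Lemma 1 decide this. If there is no zero, they also give $w(F_0,Q)$ and

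$$
\mu=\min_{\xi\in\partial Q}\|F_0(\xi)\|>0 .
$$

We claim that $w(F_0,Q)$ is the degree of $A$. Consider the map

$$
G(x,\xi)=\bigl(Mx^+-x^-+N\pi(\xi),\ \ Rx^++S\pi(\xi)+\xi-\pi(\xi)\bigr).
$$

All the homotopies below are linear and vanish only at the origin.

Where the first block of $G$ vanishes, $x^+=z(N\pi(\xi))$. We may therefore deform the second block into $F_0(\xi)$, and then remove $N\pi(\xi)$ from the first block. Since $M$ has degree one, $G$ has degree $w(F_0,Q)$.

In case (b), $G$ is the map that defines the degree of $A$. In case (a), subtracting $U$ times the second block from the first deforms $G$ into $(Ax^+-x^-,\ \xi-V^Tx^+)$. We may then remove the term $V^Tx^+$. This proves the claim.

By (2), for every $\xi$,

$$
\|F(\xi)-F_0(\xi)\|\le\kappa:=\bigl\|\,|q|+|R|M^{-1}|p|\,\bigr\|.
$$

Put $\tau=1+\kappa/\mu$. On the boundary of $\tau Q$ we have $\|F_0\|>\kappa$. Hence $F$ has no zero there, and $w(F,\tau Q)=w(F_0,Q)$.

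Suppose that this number is nonzero. Divide $\tau Q$ into four squares along the axes and apply Lemma 1 to their sides. We find either a zero of $F$ or a square with nonzero winding number. On that square $F$ has the form (4), and Theorem 2 applies. □

COROLLARY 1. *For every right-hand side, a solution of the LCP can be found in strongly polynomial time in each of the following cases:*

(i) *$A=M+E$, where $M$ is a given K-matrix, $\operatorname{rank}E\le2$, and either $E\ge0$ or $A$ is strictly semimonotone;*

(ii) *$A$ is strictly semimonotone and becomes a Z-matrix when two rows and the corresponding columns are deleted.*

*Case (ii) includes every strictly semimonotone matrix with at most two positive off-diagonal entries.*

*Proof.* Adding a nonnegative matrix preserves strict semimonotonicity, so (i) follows from Theorem 3(a).

In (ii), the two indices can be found by inspection. The remaining Z-matrix is strictly semimonotone and has the form $\lambda I-C$ with $C\ge0$. Applying Definition 2 to a Perron vector of $C$ shows that $\lambda$ exceeds the spectral radius of $C$. So this matrix is a K-matrix, and Theorem 3(b) applies. □

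Every solution of the LCP in case (b) solves the GLCP with the same data. Thus a GLCP with a K-matrix $M$ and $m=l=2$ can be solved as a pure LCP, in strongly polynomial time, whenever its full matrix is an $R_0$-matrix of nonzero degree.

A regularization covers another class. Recall that $A$ is *copositive-plus* if $z^TAz\ge0$ for all $z\ge0$, with equality only when $(A+A^T)z=0$.

COROLLARY 2. *If $A$ has one of the forms in Theorem 3 and is copositive-plus, then LCP$(p,A)$ can be solved, or shown to be infeasible, in polynomial time.*

*Proof.* For $t>0$, the matrix $A+tI$ is strictly semimonotone and has the same form as $A$. Its complementary basic solutions are ratios of polynomials in $t$ with coefficients of polynomial size. Choose $t_0>0$ of polynomial size such that none of these polynomials has a root in $(0,t_0]$, unless it vanishes identically.

Solve LCP$(p,A+t_0I)$ by Theorem 3, and let $B$ be the support of the solution. Then for every $t\in(0,t_0]$ there is a solution $z_t$ with support $B$.

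Suppose that $z_t$ is unbounded as $t\to0$. Normalizing gives a nonzero limit $\bar z\ge0$, supported in $B$, with $A\bar z\ge0$ and $(A\bar z)_B=0$. Hence $A^T\bar z=-A\bar z\le0$ and

$$
0=\bar z^T(p+Az_t+tz_t)=\bar z^Tp+t\,\bar z^Tz_t .
$$

So $\bar z^Tp<0$, and the LCP is infeasible.

Consequently, if the LCP is feasible, a limit point of $z_t$ is a solution with $u_B=0$ and support in $B$. A linear program finds such a solution or shows that there is none. □

## 4. Complexity of the GLCP and the LCP

We first show that a matrix which differs from a Stieltjes matrix by rank one can evaluate a piecewise linear circuit. The construction uses three earlier ideas. Circuits are written as triangular LCPs in [17]. Geometrically decreasing weights keep later gates from disturbing earlier ones, as in [9]. One additional dimension removes a restriction on the signs of the interactions, as in Smale's construction for competitive differential equations [20].

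A *circuit* with $d$ inputs and $s$ nodes is given by

$$
h_i(x)=x_i\quad(i\le d),\qquad h_i(x)=\Bigl(c_i+\sum_{j<i}b_{ij}h_j(x)\Bigr)^+\quad(d<i\le s).
$$

Any straight-line program that uses rational constants, addition, multiplication by constants, maximum and minimum can be converted in polynomial time into such a circuit. Its outputs become affine functions of $h(x)$.

For $i\le d$ we set $c_i=2$ and $b_{ij}=0$. Let $\beta$ be an integer with $|c_i|+\sum_j|b_{ij}|\le\beta$ for all $i$. Given a rational $\varepsilon\in(0,\frac12]$, put

$$
\Gamma=(2\beta)^s,\qquad \alpha=\frac{\varepsilon}{4s\Gamma},\qquad \delta=\frac{\alpha^2}{\beta},\qquad \Lambda=2\Gamma\delta^{-s}.
$$

Let $L$ be the strictly lower triangular matrix with $L_{ij}=\delta^{i-j}b_{ij}$, and define

$$
H=I-L-L^T,\qquad p_i=-\delta^ic_i .
$$

All these numbers have size polynomial in the sizes of the circuit and of $\varepsilon$.

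We have $|L_{ij}|\le\alpha^2$ and $|p_i|\le\alpha^2$. Hence $H$ and $H-\alpha^2ee^T$ are symmetric and strictly diagonally dominant, with positive diagonals. Both are therefore positive definite, and the second is a Stieltjes matrix.

For $z\in\mathbb R^s$ write

$$
\tilde h_i=\delta^{-i}z_i,\qquad x=(\tilde h_1,\dots,\tilde h_d),\qquad \eta_i=\sum_{j>i}\delta^{2(j-i)}b_{ji}\tilde h_j .
$$

Then

$$
\delta^{-i}(p+Hz)_i=\tilde h_i-c_i-\sum_{j<i}b_{ij}\tilde h_j-\eta_i. \tag{6}
$$

LEMMA 2. *Suppose that $z\ge0$ and $\rho\in\mathbb R$ satisfy*

$$
(p+Hz)_i+\rho\ge0,\qquad z_i\bigl((p+Hz)_i+\rho\bigr)=0\qquad(d<i\le s). \tag{7}
$$

*Then $\|\tilde h-h(x)\|$ and $\|\eta\|$ are both at most $\varepsilon(1+\|x\|)+\Lambda|\rho|$.*

*Proof.* By (6) and (7), for $i>d$,

$$
\tilde h_i=\Bigl(c_i+\sum_{j<i}b_{ij}\tilde h_j+\eta_i-\delta^{-i}\rho\Bigr)^+ .
$$

Put $\Delta=\|\tilde h-h(x)\|$. Induction over the nodes gives

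$$
\Delta\le\Gamma\bigl(\|\eta\|+\delta^{-s}|\rho|\bigr),\qquad \|h(x)\|\le\Gamma(1+\|x\|).
$$

Moreover $\|\eta\|\le2\beta\delta^2\|\tilde h\|$ and $4\beta\Gamma^2\delta^2\le\varepsilon$. Therefore

$$
\Gamma\|\eta\|\le\frac{\varepsilon}{2\Gamma}\bigl(\Delta+\Gamma(1+\|x\|)\bigr)\le\frac\Delta2+\frac\varepsilon2(1+\|x\|).
$$

Substituting this into the estimate for $\Delta$ gives the bound on $\Delta$. The last display then gives the bound on $\|\eta\|$. □

Since $H$ is positive definite, each input $x\ge0$ determines a unique $z\ge0$ that satisfies (7) with $\rho=0$. We denote it by $z[x]$. It depends continuously on $x$.

We now feed $d$ output nodes $g_1,\dots,g_d>d$ back to the inputs, by means of the nonnegative matrix

$$
E_0=\sum_{k=1}^d\delta^{k-g_k}e_ke_{g_k}^T .
$$

For $k\le d$, equation (6) gives

$$
\delta^{-k}\bigl(p+(H+E_0)z\bigr)_k=x_k-2+\tilde h_{g_k}-\eta_k. \tag{8}
$$

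The matrix $H$ may have many positive off-diagonal entries. The next lemma replaces all of them by one. It is an analogue of Huffman's result that a single inverter suffices in switching circuits with feedback [12].

LEMMA 3. *Define*

$$
\hat M=\begin{bmatrix}H-\alpha^2ee^T&-\alpha e&-\alpha e\\-\alpha e^T&1&0\\-\alpha e^T&0&1\end{bmatrix},\qquad
\hat E=\begin{bmatrix}E_0&0&0\\0&0&3\\0&0&0\end{bmatrix},\qquad
\hat p=\begin{bmatrix}p+\alpha e\\-1\\0\end{bmatrix}.
$$

*Then $\hat M$ is a Stieltjes matrix. Projection onto the first $s$ coordinates is a bijection from the solutions of LCP$(\hat p,\hat M+\hat E)$ to those of LCP$(p,H+E_0)$.*

*Proof.* The matrix $\hat M$ is a symmetric Z-matrix. The absolute row sums of $\hat M-I$ are at most $4s\alpha<1$, so $\hat M$ is positive definite.

Let $z\ge0$ denote the first $s$ coordinates, and put $\sigma=e^Tz$. The last two complementarity conditions hold exactly when

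$$
z_{s+2}=\alpha\sigma,\qquad z_{s+1}=(1-2\alpha\sigma)^+ .
$$

With these values, the first $s$ slack variables equal

$$
p+(H+E_0)z-\alpha(2\alpha\sigma-1)^+e .
$$

It therefore suffices to show that $2\alpha\sigma\le1$ at every solution of either problem.

In both problems the first $s$ slack variables are at least $p+Hz-2\alpha^2\sigma e$. If $z_i>0$, its slack vanishes, and so $z_i\le\alpha^2(1+3\sigma)$. Summing and using $4s\alpha^2\le1$ gives $\sigma\le(1+3\sigma)/4$. Hence $\sigma\le1$ and $2\alpha\sigma\le1$. □

We can now show that Theorem 1 does not extend to two parameters. As in [13], we use the subset sum problem, which is NP-complete [14]:

- given positive integers $a_1,\dots,a_k$ and $b$, is there $\xi\in\{0,1\}^k$ with $a^T\xi=b$?

The vector $\xi$ is read from the digits of a single real variable, an idea also used in [21].

THEOREM 4. *For Stieltjes matrices $M$, each of the following problems is NP-complete:*

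(i) *deciding whether a GLCP with $m=2$ and $l=1$ has a solution;*

(ii) *deciding whether LCP$(p,M+E)$ has a solution, where $\operatorname{rank}E\le2$;*

(iii) *deciding whether LCP$(p,M+E)$ has more than one solution, where $E\ge0$ has two nonzero entries.*

*Proof.* Membership in NP follows by guessing one or two complementary patterns and solving linear programs.

For a real input $x$, put $t_0=x$ and

$$
\xi_i=(3t_{i-1}-1)^+-(3t_{i-1}-2)^+,\qquad t_i=3t_{i-1}-2\xi_i\qquad(i=1,\dots,k).
$$

Then $\xi\in[0,1]^k$. Every $\xi\in\{0,1\}^k$ occurs, namely at $x=2\sum_i\xi_i3^{-i}\in[0,1]$. Define

$$
\varphi(x)=|a^T\xi-b|+\sum_i a_i\min(\xi_i,1-\xi_i).
$$

If the subset sum instance has a solution, then $\varphi(x^*)=0$ for some $x^*\in[0,1]$. If it has none, rounding $\xi$ to a nearest binary vector shows that $\varphi\ge1$ everywhere. In both cases $\varphi(0)=b\ge1$.

Take a circuit with $d=1$ whose last node is $h_s(x)=(\frac32-x+\varphi(x))^+$. Put $g_1=s$ and $\varepsilon=1/16$, and define the affine function

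$$
r(z)=\delta^{-1}\bigl(p+(H+E_0)z\bigr)_1 .
$$

By (8) and Lemma 2, every pair $(z,\rho)$ with $z\ge0$ that satisfies (7) has

$$
|r(z)-\psi(x)|\le\frac{1+x}8+2\Lambda|\rho|,\qquad\text{where }\ \psi(x)=\max\Bigl(x-2,\ \varphi(x)-\frac12\Bigr).
$$

This estimate has three consequences.

(A) We have $r(z[0])>0$, because $\psi(0)\ge\frac12$.

(B) If the instance has no solution, then $\psi(x)\ge\max(x-2,\frac12)\ge(1+x)/7$. Hence $r(z)+2\Lambda|\rho|>0$ for all such pairs.

(C) If the instance has a solution, then $\psi(x^*)=-\frac12$ and $r(z[x^*])\le-\frac14$. By (A) and continuity, $r(z[x])=0$ for some $x>0$.

To prove (i), take $z_0,z_2,\dots,z_s$ as complementary variables. Abbreviate

$$
z=(y_1,z_2,\dots,z_s),\qquad \rho=y_2-\alpha^2(z_0+z_2+\dots+z_s),
$$

and consider the GLCP

$$
u_0=z_0+\rho,\qquad u_i=(p+Hz)_i+\rho\quad(2\le i\le s),\qquad v=-r(z)-2\Lambda(\rho+2z_0).
$$

Its matrix is $\operatorname{diag}(1,H')-\alpha^2ee^T$, where $H'$ is $H$ without its first row and column. This is a Stieltjes matrix.

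The first complementarity condition gives $z_0=\rho^-$, so that $\rho+2z_0=|\rho|$. In case (B) we get $v<0$, and the GLCP has no solution. In case (C), take $z=z[x]$, $z_0=0$ and $y_2=\alpha^2(z_2+\dots+z_s)$. Then $\rho=0$ and $v=0$, and we have a solution.

To prove (ii), change the signs of the first row of $H+E_0$ and of $p_1$. The resulting matrix differs from the Stieltjes matrix $H-\alpha^2ee^T$ by $\alpha^2ee^T$ and a change in one row. The solutions of the resulting LCP are the vectors $z[x]$ with $r(z[x])\le0$ and $x\,r(z[x])=0$. By (B) and (C), one exists exactly when the subset sum instance has a solution.

To prove (iii), note that the solutions of LCP$(p,H+E_0)$ are the vectors $z[x]$ with $r(z[x])\ge0$ and $x\,r(z[x])=0$. By (A), $z[0]$ is one of them. By (B) and (C), there is another exactly when the instance has a solution. Lemma 3 transfers this to $\hat M+\hat E$, where $\hat E$ has two nonzero entries. □

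The same construction shows that Theorem 2 cannot be obtained by listing the regions on which $F$ is affine. A comparable phenomenon for minimum cuts with two parameters is described in [3].

PROPOSITION 2. *For every $n$ there are a Stieltjes matrix $M$ of order $n$, a vector $p$ and a matrix $N\in\mathbb R^{n\times2}$ such that every subset of the $n$ indices is the support of $z(p+Ny)$ for all $y$ in some nonempty open set.*

*Proof.* Let $\sigma_1=2x-1$ and $\sigma_{i+1}=1-2|\sigma_i|$. Since $|\sigma|=2\sigma^+-\sigma$, the input $x$ and the values $\sigma_1^+,\dots,\sigma_n^+$ form a circuit. Each of the $2^n$ strict sign patterns of $(\sigma_1,\dots,\sigma_n)$ occurs for some $x\in(0,1)$. Fix one such $x$ for each pattern.

By Lemma 2, if $\varepsilon$ is small enough, the corresponding vectors $z[x]$ are strictly complementary in (7) and have these patterns. Use the equations for $u_2,\dots,u_s$ from the proof of Theorem 4(i), with $z_0$ omitted. Each $z[x]$ solves them for a suitable $y$, and strict complementarity persists in a neighbourhood of that $y$. □

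For our last result we use two known theorems. They concern maps given by straight-line programs with rational constants, addition, multiplication by constants, maximum and minimum. Finding an exact fixed point of such a map from a box to itself belongs to PPAD [8]. The problem is PPAD-hard already for maps from $[0,1]^2$ to itself [17].

THEOREM 5. *Solving LCP$(p,M+E)$, where $M$ is a K-matrix and $E\ge0$, is PPAD-complete. It remains so when $M$ is a Stieltjes matrix and $E$ has three nonzero entries.*

*Proof.* For membership, put $A=M+E$ and $w=M^{-1}(|p|+e)>0$. Consider the map

$$
\Phi(z)=\min\bigl(w,(z-p-Az)^+\bigr)
$$

on the box $[0,w]$. If $z_i=w_i$, the signs of $M$ and $E$ give

$$
(p+Az)_i\ge p_i+(Mw)_i\ge1,
$$

and so $\Phi_i(z)<w_i$. Thus every fixed point satisfies $z=(z-p-Az)^+$ and solves the LCP.

For hardness, let $f:[0,1]^2\to[0,1]^2$ be given by a straight-line program as above. By truncating its inputs, extend it to a map from $\mathbb R^2$ to $[0,1]^2$. Take a circuit with $d=2$ and with output nodes $h_{g_k}(x)=2-f_k(x)$ for $k=1,2$. In every solution of the system

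$$
h_k=(2-h_{g_k})^+\quad(k=1,2),\qquad h_i=\Bigl(c_i+\sum_{j<i}b_{ij}h_j\Bigr)^+\quad(2<i\le s), \tag{9}
$$

the point $(h_1,h_2)$ is fixed by $f$.

Choosing a branch of each positive part turns (9) into a system of linear equations and inequalities. The least uniform violation of such a system is the value of a linear program of polynomial size. It is therefore either zero or at least $2^{-\nu}$, where $\nu\ge1$ is polynomial in the size of the circuit. Take $\varepsilon=2^{-\nu}/7$.

Construct LCP$(\hat p,\hat M+\hat E)$ as in Lemma 3. The matrix $\hat E$ has three nonzero entries. Any solution gives a solution $z$ of LCP$(p,H+E_0)$. By (6) and (8), the vector $\tilde h$ satisfies (9) with $\eta_i$ added inside the $i$-th positive part.

In particular $\|x\|\le2+\|\eta\|$, while Lemma 2 gives $\|\eta\|\le\varepsilon(1+\|x\|)$. Hence $\|x\|\le5$ and

$$
\|\eta\|\le6\varepsilon<2^{-\nu}.
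$$

The linear system for the branches taken by $\tilde h$ is therefore feasible. Solving it yields a fixed point of $f$. □

The matrices $\hat M+\hat E$ in this proof are strictly semimonotone and have three positive off-diagonal entries. So the number two cannot be replaced by three anywhere in Corollary 1, unless all problems in PPAD are solvable in polynomial time.

## 5. Concluding Remarks

We have located the boundary of polynomial solvability for complementarity problems that differ from a K-matrix problem by low rank. With one parameter, all solutions can be described. With two parameters, deciding solvability is NP-complete, but a solution guaranteed by a nonzero degree can be found in strongly polynomial time. With three parameters, finding such a solution is PPAD-hard.

Both parts of the definition of a K-matrix are needed in Theorem 3. Positive principal minors alone are not enough. In the proof of Theorem 5, the hard matrix $H+E_0$ is a symmetric positive definite matrix with two entries increased. The sign condition alone is not enough either, since every matrix is a Z-matrix plus a nonnegative multiple of $ee^T$.

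Our reductions use numbers with polynomially many digits, and we do not claim strong NP-hardness. In Theorem 3(a) the decomposition $A=M+E$ is part of the input, and we do not know the complexity of finding one. The bound $O(n^6)$ has not been optimized.
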